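# The Probe Cost of Graph Partitioning Beyond the Cheeger Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning with PageRank vectors turns a cut of conductance $\phi$ into one of conductance about $\sqrt\phi$. We ask what it costs to do better for balanced cuts in a bounded-degree graph that is too large to read.

Suppose first that the algorithm is given a seed set that agrees with the target on all but a small constant fraction of the $n$ vertices. PageRank then attains $O(\sqrt\phi)$ with $\mathrm{poly}(1/\phi)$ probes. For $\Lambda$ up to order $1/\sqrt\phi$, we prove that distinguishing such an instance from a graph of conductance $\sqrt\phi/\Lambda$ requires $\Omega(\min\{2^{\Omega(\Lambda)},\sqrt{\phi n}\})$ probes, and that $(1/\phi)^{O(\Lambda)}$ probes suffice. Hence the square-root loss is optimal, up to a factor $O(\log(1/\phi))$, among all algorithms making $\mathrm{poly}(1/\phi)$ probes.

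We then show that the exponential growth stops near $\sqrt n$. Fix $\gamma>0$, and let $\phi\le\exp(-C_\gamma(\log\log n)^2)$. We give local access to a balanced cut of conductance $\sqrt\phi/\Lambda$, where $\log\Lambda=\Theta_\gamma(\min\{\sqrt{\log(1/\phi)},\log^{1/3}n\})$, in time $n^{1/2+\gamma}\mathrm{poly}(1/\phi)$. Without a seed set the time is $n^{3/4+\gamma}\mathrm{poly}(1/\phi)$. No clusterability or internal connectivity is assumed.

## 1 Introduction

The local partitioning algorithms of Spielman and Teng [23] and of Andersen, Chung, and Lang [1] find a cut in time governed by the size of its small side. They inherit the weakness of the Cheeger inequality: a target of conductance $\phi$ yields an output of conductance about $\sqrt\phi$. Later work improved the running time and the logarithmic factors [3, 17]. The square root itself has been avoided for targets that are well connected internally [21, 24, 25], and by flow methods that start from a good seed set [2, 21]. All of these algorithms write down their output, so they need linear time when the cut is balanced.

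Random walks can also detect a balanced cut without reading the graph, and here the square root has persisted. The expansion testers of [9, 12, 13, 19] make about $\sqrt n$ probes and separate conductance $\psi$ from conductance at most of order $\psi^2$. A quadratic gap also appears in clustering oracles [10, 14] and in a recent tester for induced expanders [22].

The known lower bounds do not explain this gap. The $\Omega(\sqrt n)$ bound of Goldreich and Ron [11] holds even when the sparse cut is empty. The $n^{1/2+\Omega(\phi)}$ bound of Chiplunkar et al. [6] holds even when the alternative is a graph of constant conductance.

In this paper we measure the cost of improving on $\sqrt\phi$ by a factor $\Lambda$. To separate this from the cost of locating the cut, we begin with the seeded problem, where the algorithm can query a set that is already close to the target. We prove three results for graphs of bounded degree.

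- **A lower bound.** Gaining a factor $\Lambda$ in the seeded problem takes $2^{\Omega(\Lambda)}$ probes, until this number reaches about $\sqrt{\phi n}$ (Theorem 1). The bound applies to every adaptive randomized algorithm. The hard graph is a random cover of the PageRank chain of a path.

- **A nearly matching algorithm.** A sequence of $O(\Lambda)$ PageRank computations, each estimated by sampling, gains a factor $\Lambda$ with $(1/\phi)^{O(\Lambda)}$ probes (Theorem 2). This holds until the output is within a constant factor of the target.

- **Larger gains in sublinear time.** Below $\sqrt n$ probes, the lower bound limits the gain to $O(\log n)$. For small enough $\phi$, time $n^{1/2+\gamma}\mathrm{poly}(1/\phi)$ buys a gain of $\exp(\Theta_\gamma(\min\{\sqrt{\log(1/\phi)},\log^{1/3}n\}))$. Time $n^{3/4+\gamma}\mathrm{poly}(1/\phi)$ buys the same gain with no seed set (Theorem 3).

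For example, let $\phi=\exp(-\log^{2/3}n)$. With a seed set, $n^{0.49}$ probes allow a gain of only $O(\log n)$, while $n^{0.51}$ probes allow a gain of $\exp(\Omega(\log^{1/3}n))$. To our knowledge, Theorem 3 is the first sublinear-time algorithm that beats the quadratic gap for balanced cuts in arbitrary bounded-degree graphs without a seed set.

Several ingredients come from earlier work.

- Hiding a layered structure in a tree-like graph is a familiar route to lower bounds. A close example is the bound of Behnezhad, Roghani, and Rubinstein for matchings [4].
- Csóka [8] showed that maximum flows can be approximated additively with a number of probes independent of $n$. Theorem 2 is a sampled version of Nesterov's method [20] with a Laplacian preconditioner, a combination applied to cuts by Lee, Rao, and Srivastava [16].
- Theorem 3 reweights congested edges, as Christiano et al. do [7]. It also uses the push algorithm [1], bidirectional estimation [18], correlated sampling [15], and a localized form of the entropy inequality of [5].

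The main new step in Theorem 3 is a way to perform many rounds of reweighting while hashing PageRank vectors of the original graph only.

The gain in Theorem 3 is smaller than any fixed power of $1/\phi$. We do not determine whether conductance $\phi^{1/2+\Omega(1)}$ is attainable in sublinear time in that range. We also leave open whether the exponent $3/4$ can be lowered to $1/2$.

## 2 Preliminaries

The graph $G=(V,E)$ is undirected, with $n$ vertices, $m$ edges, and maximum degree at most a constant $d$. Hidden constants may depend on $d$. We allow parallel edges. Merging them changes cut sizes and probe counts by at most a factor $d$. Throughout, $0<\phi\le1/2$.

### 2.1 Cuts and probes

Let $\partial S$ be the set of edges leaving $S$, and put
$$\Phi(S)=\frac{|\partial S|}{\min(|S|,n-|S|)},\qquad \Phi(G)=\min_{\emptyset\ne S\ne V}\Phi(S).$$
We call $\Phi$ conductance. In the absence of isolated vertices it is within a factor $d$ of the usual definition.

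A *probe* returns a specified neighbor of a specified vertex. If there is a *seed set* $A$, the algorithm may also ask whether a vertex is in $A$. We always assume $n/3\le|A|\le2n/3$, and we fix $\delta=10^{-4}$.

A *target* is a set $C$ with $|\partial C|\le\phi n$ and $n/4\le|C|\le3n/4$. In the seeded problem a target must also satisfy $|C\triangle A|\le\delta n$. We write $x$ and $a$ for the indicator vectors of $C$ and $A$. The problem $\mathrm{Gap}(\phi,\psi)$ is to distinguish, with probability $2/3$, inputs that have a target from inputs with $\Phi(G)\ge\psi$.

An algorithm gives *local access* to $S$ if it answers membership queries consistently with one set $S$, determined by the input and a shared random tape. We assume random access to the tape and unit-cost real arithmetic. Time bounds cover one query together with any preprocessing.

Suppose that, whenever a target exists, an algorithm gives local access with probability $0.8$ to a set with $\Omega(n)$ vertices on each side and $\Phi(S)\le\psi/2$. Then $O(1/\psi^2)$ queries solve $\mathrm{Gap}(\phi,\psi)$, since $|S|$ and $|\partial S|$ can be estimated by sampling.

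### 2.2 Networks and PageRank vectors

A *network* assigns a weight $c_e\ge1$ to each edge. For $e=uv$ write $\nabla f(e)=f(u)-f(v)$. Let $L_c$ be the weighted Laplacian, and let
$$\mathcal E_c(f,g)=\sum_ec_e\nabla f(e)\nabla g(e),\qquad \mathcal E_c(f)=\mathcal E_c(f,f).$$
For a vector-valued function we sum over coordinates. The subscript $1$ denotes unit weights.

Let $M$ be a diagonal matrix of vertex *masses* in $(0,1]$, and put $\|f\|_M^2=\sum_vM(v)f(v)^2$. For $T>0$ define
$$R=(M+TL_c)^{-1}M. \tag{1}$$
Row $v$ of $R$ is the law of the endpoint of the following walk from $v$. At $u$ the walk stops with probability $M(u)/(M(u)+T\sum_{e\ni u}c_e)$. Otherwise it follows an edge chosen in proportion to its weight.

**Proposition 1.** *The matrix $MR$ is symmetric, with row sums $M(v)$. For any vector $g$, the function $\Psi(f)=\mathcal E_c(f)+\|f-g\|_M^2/T$ is minimized at $Rg$, and*
$$\Psi(f)-\Psi(Rg)\ge\mathcal E_c(f-Rg). \tag{2}$$
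*Its minimum is $g^\top(M-MR)g/T$. For any vector-valued $F$,*
$$\sum_{u,v}M(v)R(v,u)\|F(u)-F(v)\|^2\le2T\,\mathcal E_c(F). \tag{3}$$

Proofs not given in the text are in the Appendix.

When $M=I$ we write $Q_{c,T}$ for $R$. If all weights are at most $U$, its rows are the personalized PageRank vectors of the lazy walk $I-L_c/(2dU)$, with teleportation constant $1/(1+2dUT)$.

### 2.3 Measuring the leak from a target

Define
$$J_c(T)=\min_f\Big\{\mathcal E_c(f)+\frac{\|f-x\|^2}{T}\Big\}=\frac1T\sum_{v\in C}Q_{c,T}(v,V\setminus C). \tag{4}$$
Thus $TJ_c(T)$ is the total PageRank that leaves $C$. By symmetry it is also the total that enters $C$. The function $J_c$ is nonincreasing, and taking $f=x$ gives $J_1(T)\le\phi n$.

## 3 A lower bound for seeded partitioning

**Theorem 1.** *Let $1/\phi$ be an integer, let $K$ be a positive multiple of $1/\delta$, and let $n$ be a multiple of $4K^2/\phi$. On graphs of degree $11$, any algorithm for the seeded problem $\mathrm{Gap}(\phi,1/(202K))$ makes*
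$$\Omega\Big(\min\Big\{e^{\delta K\sqrt\phi/2},\ \sqrt{n/K}\Big\}\Big)$$
*probes.*

We define two distributions on inputs, called *joined* and *split*. Put $N=n/K$ and $g=K/2$. Let $W$ be the walk on $\{1,\dots,K\}$ that tries to move left or right with equal probability, and stays put if the move would leave the interval. In the split case, moves between $g$ and $g+1$ are blocked as well. In both cases let
$$P(i,j)=(1-\phi)W(i,j)+\phi/K.$$
The matrix $P$ is symmetric, and each $NP(i,j)$ is an even integer.

Divide the vertices uniformly at random into $K$ layers of size $N$. Each vertex has ports $0,\dots,10$, and each port is wired by an independent perfect matching.

- Ports $1,\dots,10$ use uniform matchings within each layer.
- Port $0$ uses a uniform matching subject to exactly $NP(i,j)$ vertices of layer $i$ having partners in layer $j$, for all $i,j$.

The seed set is the union of layers $1,\dots,g-\delta K$.

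**Lemma 1.** *A split input has a target. A joined input satisfies $\Phi(G)\ge1/(202K)$ with probability $1-O(N^{-2})$.*

An algorithm that makes few probes sees a forest. In the *forest experiment*, probing an unseen vertex creates a root in a uniformly random layer. Probing an unused port creates a child, with a random unused name, whose corresponding port points back. The child's layer is drawn from $P$ if the port is $0$, and equals its parent's layer otherwise. The algorithm is told which of the vertices it has seen are in $A$.

**Lemma 2.** *For either distribution, an execution with $q$ probes can be coupled with the forest experiment so that they differ with probability $O(q^2/N)$.*

**Lemma 3.** *After $q$ probes, the algorithm's views in the joined and split forest experiments have total variation distance at most $16q\,e^{-\delta K\sqrt\phi/2}$.*

*Proof.* Generate a step of $P$ by teleporting to a uniform layer with probability $\phi$, and taking a step of $W$ otherwise. Call a vertex *dark* if its layer is at least $g$, or if it was created from a dark parent without teleporting. The *record* consists of the forest, the set of dark vertices, and the layers of all other vertices.

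Modify the experiment so that every dark vertex is reported to be outside $A$. The view is then determined by the record and the algorithm's coins. The rows $i<g$ of $W$ agree in the two cases, and the record of a child of a dark vertex does not depend on its parent's layer. So the modified views have the same law in both cases. It remains to bound the probability, in the modified experiment, that some dark vertex belongs to $A$.

Let $\beta=\sqrt\phi/2$ and $h(i)=\cosh(\beta\max(g-i,0))$. In both cases $Wh\le(\cosh\beta)h\le(1+\phi/4)h$. Condition on the entire record. We claim that $h$ has expectation at most $2$ at the layer of every dark vertex.

A dark vertex without a dark parent has $h=1$. Ports $1,\dots,10$ preserve the layer. A dark child of a dark parent through port $0$ has teleported to a layer at least $g$ with some conditional probability $\phi'\ge\phi/2$, independently of its parent's layer. Otherwise it has taken a step of $W$. By induction its expectation is at most
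$$2(1-\phi')(1+\phi/4)+\phi'\le2.$$

By Markov's inequality, a dark vertex lies in $A$ with probability at most $2/\cosh(\beta\delta K)\le4e^{-\beta\delta K}$. Sum this over at most $2q$ vertices and over the two cases. □

By Lemma 1, a correct algorithm distinguishes the two distributions with advantage $1/3-O(N^{-2})$. Lemmas 2 and 3 now give Theorem 1.

## 4 Partitioning with accelerated PageRank

**Theorem 2.** *Suppose that the seeded input has a target, and let $1\le k\le1/\sqrt\phi$ be an integer. With an expected $(1/\phi)^{O(k)}$ probes per query,* `AcceleratedPageRank` *gives local access to a set $S$ satisfying*
$$\mathbb E|S\triangle A|\le72\delta n,\qquad \mathbb E|\partial S|\le\Big(\frac{6\sqrt{d\phi}}{k}+24\phi\Big)n.$$

PageRank minimizes a quadratic energy. We replace the square by the Huber function $H_\theta$, which equals $z^2/2$ for $|z|\le\theta$ and $\theta|z|-\theta^2/2$ otherwise. Set $t=\delta k^2/\phi$, $\theta=1/k^2$, and $Q=Q_{1,t}$. Define
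$$F(f)=\sum_vH_1(f(v)-a(v))+t\sum_eH_\theta(\nabla f(e)).$$
Every entry of the gradient $F'(f)$ has absolute value at most $1+dt\theta$.

For a vector $g$, let $\widehat Qg(v)$ be the average of $g$ over
$$N=\lceil3k(1+2dt)(1+dt\theta)^2/\delta\rceil$$
independent samples from row $v$ of $Q$. Each use of $\widehat Q$ reads a fresh part of the tape.

`AcceleratedPageRank`$(A,\phi,k)$:

1. Let $\tau_1=1$, and define $\tau_{i+1}>0$ by $(1-\tau_{i+1})/\tau_{i+1}^2=1/\tau_i^2$.
2. Let $f_0=z_0=\widehat Qa$.
3. For $i=1,\dots,k$:
   - (a) Let $y_i=(1-\tau_i)f_{i-1}+\tau_iz_{i-1}$ and $g_i=\widehat QF'(y_i)$.
   - (b) Let $f_i=y_i-g_i$ and $z_i=z_{i-1}-g_i/\tau_i$.
4. Choose $\rho$ uniformly in $[1/3,2/3]$, and let $S=\{v:f_k(v)>\rho\}$.

The vectors are not stored. A query evaluates only the entries it needs, recursively.

## 5 Comparing PageRank vectors

To escape the lower bound, an algorithm should recognize edges whose endpoints have very different PageRank vectors, such as the teleporting edges of Section 3. This section develops the tools for doing so. The first says that such edges are rare, even within a prescribed region.

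**Lemma 4.** *Let $R$ be as in (1), and let $\bar R(v,w)=R(v,w)+n^{-2}$. For $e=uv$ define*
$$D_e=\sum_w\big(\bar R(u,w)-\bar R(v,w)\big)\ln\frac{\bar R(u,w)}{\bar R(v,w)}.$$
*For every $h:V\to\mathbb R$,*
$$\sum_{e=uv}c_e\frac{h(u)^2+h(v)^2}{2}D_e\le\frac{6\ln n}{T}\|h\|^2+72(\ln n)^2\,\mathcal E_c(h). \tag{5}$$
*For every $X\subseteq V$,*
$$\Big(\sum_{w\in X}|R(u,w)-R(v,w)|\Big)^2\le D_e\Big(\frac{R(u,X)+R(v,X)}2+\frac1n\Big). \tag{6}$$
*Also, $\sum_w\big(\sqrt{\bar R(u,w)}-\sqrt{\bar R(v,w)}\big)^2\le D_e$.*

The second tool is a hash of PageRank vectors. Let $p_v$ be row $v$ of $Q_{c,T}$. A *race* gives each vertex $w$ an independent exponential *clock* $\xi_w$ of mean $1$. The *winner* $\omega(v)$ is the vertex minimizing $\xi_w/p_v(w)$.

**Lemma 5.** *The winner $\omega(v)$ has law $p_v$, and $\Pr[\omega(u)\ne\omega(v)]\le\|p_u-p_v\|_1$.*

*Suppose the weights lie in $[1,U]$, and let $T\ge1$, $1\le q\le n$, and $0<\eta\le1/2$. For some $\Pi=(TU\ln n/\eta)^{O(1)}$, there is a data structure with preprocessing time $\Pi n/q$ and query time $\Pi q$, counting the evaluation of a weight as one step. For each $v$, it reports $\omega(v)$ and its clock correctly with probability at least $1-\eta$.*

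We cannot afford a new race in every round of reweighting, since each race would make polynomially many calls to the previous one. Instead we run all these races in the original graph and use them to label the vertices.

We now fix the parameters for the rest of the paper. Given $\gamma>0$, choose a sufficiently large integer $b$, and then a sufficiently small $\varepsilon>0$. Set
$$k=\Big\lfloor\varepsilon\min\big\{\sqrt{\ln(1/\phi)},\ (\ln n)^{1/3}\big\}\Big\rfloor, \tag{7}$$
and assume that $k\ge\ln\ln n$ and that $n$ is sufficiently large. Let
$$\kappa=2^{20},\quad U=\kappa^k,\quad\Gamma=U^{10},\quad s=n^{1/(bk)},\quad\ell=6\kappa b,\quad B=k(\ell+1),\quad t_i=\Gamma^{2i}.$$
Then $U\ge(\ln n)^{13}$, $B=o(\ln n)$, and $t_B=2^{O(bk^2)}\le\phi^{-1/2}$.

For $0\le i\le B$, run an independent race for $Q_{1,t_i}$ with error probability $\eta=\phi$. Among the vertices reported for $v$ by races $0,\dots,i$, let the *label* $\pi_i(v)$ be the one with the smallest reported clock. Call that clock $e_i(v)$. A small clock indicates a label that can be shared by many vertices.

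For $i<B$, call $v$ *$i$-good* if $e_i(v)\le s\,e_{i+1}(v)$, and *$i$-bad* otherwise. Let $M_i$ give mass $1$ to good vertices and mass $1/\Gamma$ to bad ones. For a network $c$, let $R_{c,i}$ be the matrix (1) with masses $M_i$ and time $\Gamma t_i$. Let $\nu_v^{c,i}$ be the law of $\pi_i(u)$ when $u$ is drawn from row $v$ of $R_{c,i}$.

The next lemma says that the labels respect the target, and that walks from most good vertices see few labels, whatever the weights are.

**Lemma 6.** *Fix a target. With probability $1-o(1)$ the following statements hold.*

1. *Every vertex is $i$-bad for at most $3bk$ indices $i$.*
2. *For every $i<B$, we have $\|x\circ\pi_i-x\|^2\le Ut_i\phi n$.*
3. *For every $i<B$ there are sets $Y_i(v)$ of size at most $s\Gamma$ such that, for every network $c$ with weights in $[1,U]$,*
$$\sum_{v\ i\text{-good}}\nu_v^{c,i}\big(V\setminus Y_i(v)\big)\le U^2n/\Gamma.$$

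## 6 Partitioning with reweighted PageRank

**Theorem 3.** *For every $\gamma>0$ there is an $\varepsilon>0$ with the following property. Let $k$ be given by (7), and assume that $k\ge\ln\ln n$ and that $n$ is sufficiently large. If the input has a target, then with probability at least $0.9$ we can give local access to a set $S$ with*
$$|\partial S|\le2^{-k}\sqrt\phi\;n.$$

1. *In the seeded problem, $|S\triangle A|\le64\delta n$, and the time is $n^{1/2+\gamma}\phi^{-O(1)}$.*
2. *In the unseeded problem, $n/40\le|S|\le39n/40$, and the time is $n^{3/4+\gamma}\phi^{-O(1)}$.*

The algorithm increases the weight of every edge whose endpoints see nearly the same distribution of labels. Let $\zeta=U^{-5}$ and $\theta_i=\sqrt{\zeta/t_i}$. We omit the superscripts of $\nu$.

`Test`$(uv,c,i)$:

1. Draw $\lceil50s\Gamma\zeta^{-1}\ln n\rceil$ samples from each of $\nu_u$ and $\nu_v$. Let $X$ be the set of labels seen.
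2. Using fresh samples, estimate $\nu_u(w)$ and $\nu_v(w)$ for each $w\in X$ to within $\min(\theta_i,\zeta)/(8|X|)$, with failure probability $n^{-5}$ each.
3. Pass the edge if the resulting estimates of
$$\nu_u(V\setminus X)+\nu_v(V\setminus X)\qquad\text{and}\qquad\sum_{w\in X}|\nu_u(w)-\nu_v(w)| \tag{8}$$
are at most $3\zeta/4$ and $3\theta_i/4$, respectively.

`Reweight`:

1. Set up the races of Section 5, and let $c$ be the unit network.
2. For $j=0,\dots,k-1$:
   - (a) Choose $i$ uniformly from $\{j(\ell+1),\dots,j(\ell+1)+\ell-1\}$.
   - (b) Simultaneously multiply by $\kappa$ the weight of every edge $e$ that passes `Test`$(e,c,i)$.

Weights are evaluated on demand. The next two lemmas describe one round. In both, the races satisfy Lemma 6 and the current weights lie in $[1,U]$.

**Lemma 7.** *With probability $1-O(1/n)$, both of the following hold.*

1. *For every passing edge, the quantities in (8) are at most $\zeta$ and $\theta_i$.*
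2. *At most $n/U^2$ edges with two $i$-good endpoints fail the test.*

So most edges become heavier. The key point is that the leak from the target grows much more slowly than the weights.

**Lemma 8.** *Suppose that statement 1 of Lemma 7 holds, and let $c'$ be the network after the round. If $J\ge\max(J_c(t_i),\phi n)$, then*
$$J_{c'}(t_{i+2})\le6J+2\kappa\big(J_c(t_i)-J_c(t_{i+2})\big).$$

The last term telescopes when we average over $i$, which leads to the following guarantee.

**Lemma 9.** *With probability at least $0.97$, the network produced by* `Reweight` *satisfies*
$$J_c(t_B)\le100\cdot7^k\phi n,\qquad\sum_e\frac1{c_e}=O\big((2/\kappa)^kn\big).$$
*One weight can be evaluated using $n^\gamma$ steps and queries to the races.*

Theorem 3 follows from one more PageRank computation in this network. Combining the three theorems gives the following bounds for the seeded problem.

**Corollary 1.** *Let $d\ge11$, and let $1\le\Lambda\le c_0/\sqrt\phi$ for a sufficiently small constant $c_0$. Consider the seeded problem $\mathrm{Gap}(\phi,\sqrt\phi/\Lambda)$.*

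1. *It requires $\Omega(\min\{2^{\Omega(\Lambda)},\sqrt{\phi n}\})$ probes, for $\phi$ and $n$ meeting the divisibility conditions of Theorem 1.*
2. *It can be solved with $(1/\phi)^{O(\Lambda)}$ probes.*
3. *Under the assumptions of Theorem 3, it can be solved with $n^{1/2+\gamma}\phi^{-O(1)}$ probes if $\Lambda\le2^k/8$.*

*Proof.* For the first statement, take $K$ to be the largest multiple of $1/\delta$ not exceeding $\Lambda/(202\sqrt\phi)$, so that $K\le1/\phi$. If $K=0$, then $\Lambda=O(1)$ and the bound is trivial. The other statements follow from Theorem 2 with $k=\Theta(\Lambda)$ and Markov's inequality, and from Theorem 3, by the sampling argument of Section 2.1. □

## 7 Appendix

**Proof of Proposition 1.** The matrix $MR=M(M+TL_c)^{-1}M$ is symmetric, and $R\mathbf 1=\mathbf 1$. Completing the square gives
$$T\Psi(f)=g^\top(M-MR)g+(f-Rg)^\top(M+TL_c)(f-Rg).$$
This proves (2) and the formula for the minimum. Taking $f=g$ shows that $g^\top(M-MR)g\le T\mathcal E_c(g)$. The left side equals $\frac12\sum_{u,v}M(v)R(v,u)(g(u)-g(v))^2$. Summing over coordinates gives (3). □

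**Proof of Lemma 1.** In a split input, the union $C$ of the first $g$ layers has $|C|=n/2$, $|\partial C|=\phi n/4$, and $|C\triangle A|=\delta n$.

Let $X$ be a set of $r\le N/2$ vertices in one layer. Expose a matching of that layer by repeatedly revealing the partner of an unmatched vertex of $X$. The fraction of unmatched vertices lying in $X$ never increases, so each partner lies in $X$ with probability at most $r/N$.

If fewer than $r/100$ matching edges leave $X$, at least $0.495r$ steps stay inside it. There are at most $(100e)^{r/100}\le2^{0.095r}$ choices for the positions of the other steps. The event therefore has probability at most $(r/N)^{0.4r}$. It occurs in all ten matchings, for some layer and some $X$, with probability at most
$$K\sum_{r\le N/2}(eN/r)^r(r/N)^{4r}=O(K/N^3)=O(N^{-2}).$$

Assume it does not occur. Given $S$ with $|S|\le n/2$ in a joined input, let $S'$ be the union of the layers in which $S$ has a majority. Then $|S\triangle S'|\le100|\partial S|$. If $S'$ is empty or equals $V$, this gives $|S|\le100|\partial S|$.

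Otherwise $S'$ separates two consecutive layers, so $|\partial S'|\ge N/4$. Only port $0$ crosses $S'$, so $|\partial S'|\le|\partial S|+|S\triangle S'|\le101|\partial S|$. Hence $|\partial S|\ge N/404\ge|S|/(202K)$. □

**Proof of Lemma 2.** We may assume $q\le N/10$. Condition on the revealed edges and on the layers of the at most $2q$ vertices seen. The layer of an unseen vertex is within $O(q/n)$ of uniform in total variation.

For each port, the conditional law of its matching is invariant under permutations, within layers, of the vertices at which that port is unused. So the layer reached through port $0$ from layer $i$ is drawn in proportion to what remains of the quotas $NP(i,j)$. This law is within $O(q/N)$ of $P(i,\cdot)$.

Given its layer, the partner is uniform among the available vertices, and so has been seen with probability $O(q/N)$. If it is unseen, its name is uniform among the unused names. Summing over $q$ probes proves the lemma. □

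**Proof of Theorem 2.** In this proof, norms and inner products with a star are taken with respect to $I+tL_1$. The function $F$ is convex, and its gradient in this inner product is $QF'$. Since $H_\theta'$ is 1-Lipschitz,
$$F(y+h)\le F(y)+\langle QF'(y),h\rangle_*+\tfrac12\|h\|_*^2.$$
Given the past, each use of $\widehat Q$ is unbiased. Its error has expected squared star norm at most $(1+2dt)n(1+dt\theta)^2/N$, which is at most $\sigma^2:=\delta n/(3k)$.

Consider step $i$, and write $\tau=\tau_i$ and $g=QF'(y_i)$. Conditional on the past,
$$\mathbb EF(f_i)\le F(y_i)-\tfrac12\|g\|_*^2+\tfrac12\sigma^2,$$
$$\mathbb E\|z_i-x\|_*^2\le\|z_{i-1}-x\|_*^2-\frac2\tau\langle g,z_{i-1}-x\rangle_*+\frac{\|g\|_*^2+\sigma^2}{\tau^2}.$$
Convexity gives $F(y_i)+\tau\langle g,x-z_{i-1}\rangle_*\le(1-\tau)F(f_{i-1})+\tau F(x)$. Combining these three inequalities,
$$\mathbb E\Big[\frac{F(f_i)-F(x)}{\tau^2}+\frac{\|z_i-x\|_*^2}2\Big]\le\frac{1-\tau}{\tau^2}\big(F(f_{i-1})-F(x)\big)+\frac{\|z_{i-1}-x\|_*^2}2+\frac{\sigma^2}{\tau^2}.$$
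The definition of $\tau_i$ makes this telescope. It also gives $1/\tau_{i+1}\ge1/\tau_i+1/2$. Therefore
$$\mathbb EF(f_k)\le F(x)+\frac{2\,\mathbb E\|z_0-x\|_*^2}{(k+1)^2}+k\sigma^2.$$

We have $F(x)\le\delta n/2+t\theta\phi n=3\delta n/2$. Since $a^\top Qa\le a^\top a$,
$$\|Qa-x\|_*^2\le\|x-a\|^2+t|\partial C|\le(1+k^2)\delta n.$$
It follows that $\mathbb EF(f_k)\le\frac72\delta n+\frac32k\sigma^2=4\delta n$.

Each vertex of $S\triangle A$ contributes at least $H_1(1/3)=1/18$ to $F(f_k)$, which proves the first bound. For the second, use $|z|\le\sqrt{2H_\theta(z)}+2H_\theta(z)/\theta$ and Cauchy–Schwarz:
$$\mathbb E|\partial S|\le3\,\mathbb E\sum_e|\nabla f_k(e)|\le3\sqrt{\frac{8m\delta n}{t}}+\frac{24\delta n}{t\theta}\le\Big(\frac{6\sqrt{d\phi}}k+24\phi\Big)n.$$

An entry of $(f_i,z_i)$ requires $N$ walks of expected length $O(1+t)$ and at most $(d+1)N+1$ entries of $(f_{i-1},z_{i-1})$. Both $N$ and $t$ are $(1/\phi)^{O(1)}$, which gives the probe bound. □

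**Proof of Lemma 4.** Write $[f]$ for the average of $f$ over the two ends of an edge. Fix $w$, and put
$$r=R(\cdot,w),\qquad\bar r=r+n^{-2},\qquad g=\ln(2/\bar r).$$
Then $0\le g\le\lambda:=3\ln n$. Let $D_e^w=-\nabla r(e)\nabla g(e)$, so that $D_e=\sum_wD_e^w$. The logarithmic mean is at most the arithmetic mean, so
$$(\nabla r)^2\le D_e^w[\bar r].$$
Cauchy–Schwarz now gives (6). The last claim of the lemma follows from $(\sqrt{\bar r(u)}+\sqrt{\bar r(v)})^2\ge[\bar r]$.

By (1), $L_cr\ge-r/T$ entrywise. Hence $\mathcal E_c(r,h^2g)\ge-\lambda\langle r,h^2\rangle/T$. On each edge,
$$\nabla(h^2g)=[h^2]\nabla g+2[g][h]\nabla h,\qquad[h]^2\le[h^2].$$
So the sum $I_w=\sum_ec_e[h^2]D_e^w$ satisfies
$$\begin{aligned}
I_w&\le\frac\lambda T\langle r,h^2\rangle+2\lambda\sum_ec_e\sqrt{[h^2]D_e^w}\,\sqrt{[\bar r]}\,|\nabla h|\\
&\le\frac\lambda T\langle r,h^2\rangle+\frac{I_w}2+2\lambda^2\sum_ec_e[\bar r](\nabla h)^2.
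\end{aligned}$$
Rearrange and sum over $w$. At each vertex the values $r$ sum to $1$ and the values $\bar r$ sum to at most $2$. This gives (5). □

**Proof of Lemma 5.** The variables $\xi_w/p_v(w)$ are independent exponentials with rates $p_v(w)$. So $\omega(v)$ has law $p_v$, and their minimum is exponential with mean $1$. If $p_u(w)$ and $p_v(w)$ are positive, then $w$ wins for both $u$ and $v$ with probability
$$\Big(\sum_z\max\Big\{\frac{p_u(z)}{p_u(w)},\frac{p_v(z)}{p_v(w)}\Big\}\Big)^{-1}\ge\frac{\min(p_u(w),p_v(w))}{\sum_z\max(p_u(z),p_v(z))}.$$
Summing over $w$ gives at least $1-\|p_u-p_v\|_1$.

For the data structure, let $\mu=\eta/7$, $\rho=\mu^2/5$, and $Z=3\ln(2n/\mu)/(\rho\mu)$. In preprocessing, generate the vertices with $\xi_w\le1/q$ and their clocks, in expected time $O(n/q)$. Every other clock is $1/q$ plus an exponential variable read from the tape.

Call $w$ a *landmark* if $\mu/n\le\xi_w\le1/q$. For each landmark, draw $N_w=\lceil Z/(q\xi_w)\rceil$ samples from $p_w$, and index them by endpoint. Put $N_w=0$ for other vertices. Then $\mathbb EN_w\le(2Z/q)\ln(n/\mu)$. Since $Q_{c,T}$ is doubly stochastic, the same bound holds for the expected number of samples stored at any vertex.

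On query $v$, run the push algorithm of [1] for the lazy walk of Section 2.2, whose teleportation constant is $\alpha=1/(1+2dUT)$. A push moves an $\alpha$ fraction of one residual entry to the approximation $p$, and applies one walk step to the rest of that entry. Pushing until every residual entry is below $\rho/q$ takes at most $q/(\alpha\rho)$ pushes. By the push invariant and symmetry,
$$p_v(w)=p(w)+\sum_ur(u)p_w(u),\qquad0\le r\le\rho/q.$$
For a landmark $w$, estimate the sum by averaging $r$ over its samples. For any other $w$, estimate it by zero. All nonzero estimates are found by scanning the support of $p$ and the samples stored on the support of $r$. Report the vertex with the largest estimated *score* $p_v(w)/\xi_w$.

Except with probability $3\mu$, all clocks are at least $\mu/n$ and the largest true score lies in $[\mu,1/\mu]$. A vertex $w$ comes within a factor $1+\mu$ of the largest score with probability at most $(1+\mu)p_v(w)$. One vertex always does, so a second does with probability at most $\mu$.

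Outside these events, the two largest scores differ by at least $\mu^2/2>2\rho$. It therefore suffices to estimate each $p_v(w)$ to within $\rho\xi_w$. This is automatic when $\xi_w>1/q$. For a landmark, the samples lie in $[0,\rho/q]$ and have mean at most $\xi_w/\mu$. Bernstein's inequality bounds the failure probability by $2e^{-Z\rho\mu/3}\le\mu/n$.

Finally, stop the preprocessing or a query if it exceeds $1/\mu$ times the bound on its expected time. In that case report $v$ with clock $1$. The total error probability is at most $7\mu$. □

**Proof of Lemma 6.** With probability $1-o(1)$, all clocks lie in $[n^{-2},2\ln n]$. The sequence $e_i(v)$ is nonincreasing and drops by a factor greater than $s$ at each bad index. Since $s^{3bk}=n^3$, statement 1 follows.

By (4), the expected number of vertices for which race $j$ reports a vertex on the other side of the target is at most $2t_j\phi n+\phi n$. Summing over $j\le i$ gives $\mathbb E\|x\circ\pi_i-x\|^2\le5t_i\phi n$. Markov's inequality and a union bound over $i$ prove statement 2.

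For statement 3, fix $i$. Write $\xi^j$ and $\omega_j$ for the clocks and true winners of race $j$. Let $\bar p_v(z)=Q_{1,t_{i+1}}(v,z)+n^{-2}$ and $\beta=2\ln n$. Define a vector $F(v)$ by
$$F_z(v)=\sqrt{\beta\,\bar p_v(z)/\max(\xi_z^{i+1},n^{-2})}.$$
With probability at least $1-1/n$, every $v$ satisfies $F_{\omega_{i+1}(v)}(v)\ge1$. Since $\mathbb E[1/\max(\xi,n^{-2})]=O(\ln n)$, Lemma 4 with $h=1$ gives
$$\mathbb E\,\mathcal E_1(F)=O\big(n\ln^3n/t_{i+1}\big). \tag{9}$$

Let $Y_i(v)$ consist of the vertices $w$ for which there exist $j\le i$ and $z$ with
$$\xi_z^{i+1}\le4\beta\,\bar p_v(z)\qquad\text{and}\qquad\xi_w^j\le4\beta s\,\bar p_w(z).$$
The races are independent, and all row and column sums of $\bar p$ are at most $2$. Hence $\mathbb E|Y_i(v)|\le64B\beta^2s$.

Call $u$ *regular* if races $0,\dots,i+1$ answer correctly at $u$, and $\|F(u)-F(\omega_j(u))\|\le1/2$ for all $j\le i$. These earlier races are independent of $F$. By (3), (9), and $\phi\le\Gamma^{-2}$, the expected number of irregular vertices is $O(n\ln^3n/\Gamma^2)$.

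Suppose that $u$ is good and regular, and that $\|F(u)-F(v)\|\le1/2$. Put $z=\omega_{i+1}(u)$ and $w=\pi_i(u)$, and let $j$ be the race that supplied this label. Then $F_z(v)\ge1/2$ and $F_z(w)\ge1/2$. Thus $\xi_z^{i+1}\le4\beta\bar p_v(z)$, and goodness gives
$$\xi_w^j=e_i(u)\le s\,\xi_z^{i+1}\le4\beta s\,\bar p_w(z).$$
So $\pi_i(u)\in Y_i(v)$.

By Markov's inequality, with probability $1-o(1)$ the following bounds hold for all $i$ simultaneously:

- $\mathcal E_1(F)=O(n\ln^4n/t_{i+1})$;
- there are $O(n\ln^4n/\Gamma^2)$ irregular vertices;
- at most $O(n\ln^4n/\Gamma)$ of the sets $Y_i(v)$ have size greater than $s\Gamma$.

Replace the oversized sets by the empty set. This adds at most their number to the sum in statement 3.

Now take any $c$ with weights in $[1,U]$, and give the pair $(v,u)$ the symmetric measure $M_i(v)R_{c,i}(v,u)$. Pairs with $u$ bad have total measure at most $n/\Gamma$. Pairs with $u$ irregular have measure at most the number of irregular vertices. By (3), pairs with $\|F(u)-F(v)\|>1/2$ have measure at most
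$$8\Gamma t_iU\,\mathcal E_1(F)=O(Un\ln^4n/\Gamma).$$
These contributions sum to at most $U^2n/\Gamma$. □

**Proof of Lemma 7.** By Hoeffding's inequality, the estimates in `Test` require $(st_B)^{O(1)}$ samples. With probability $1-O(1/n)$, every test estimates both quantities in (8) to within $\min(\theta_i,\zeta)/4$. This proves statement 1.

With the same probability, every set $X$ contains all labels of probability at least $\zeta/(10s\Gamma)$ under either endpoint. Suppose that both endpoints $v$ of an edge satisfy $\nu_v(V\setminus Y_i(v))\le\zeta/10$. Then the first quantity in (8) is at most $2\zeta/5$. If the two rows of $R_{c,i}$ are also within $\theta_i/2$ in $\ell_1$ distance, the edge passes.

By Lemma 6, at most $10U^2n/(\Gamma\zeta)=10n/U^3$ good vertices violate the first condition. By (5) with $h=1$ and (6) with $X=V$, at most
$$\frac{48n\ln n}{\Gamma t_i\theta_i^2}=\frac{48n\ln n}{U^5}$$
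edges violate the second. This proves statement 2. □

**Proof of Lemma 8.** Write $\mathcal E=\mathcal E_c$, $T=\Gamma t_i$, $\tilde x=x\circ\pi_i$, and $\Delta=J_c(t_i)-J_c(t_{i+2})$. We compare
$$y=Q_{c,t_i}x\qquad\text{and}\qquad f=R_{c,i}\tilde x.$$
By (4), $\mathcal E(y)\le J_c(t_i)\le J$ and $\|y-x\|^2\le t_iJ$. By Lemma 6, $\|\tilde x-x\|^2\le Ut_iJ$. The function $f$ minimizes $\Psi(g)=\mathcal E(g)+\|g-\tilde x\|_{M_i}^2/T$, so
$$\Psi(f)\le\Psi(y)\le J_c(t_i)+4UJ/\Gamma=J_c(t_i)+o(J).$$
All masses are at least $1/\Gamma$, so $\|f-x\|^2=O(\Gamma TJ)=o(t_{i+2}J)$. Consequently $\mathcal E(f)\ge J_c(t_{i+2})-o(J)$, and (2) gives
$$\mathcal E(y-f)\le\Delta+o(J). \tag{10}$$

We now bound the energy of $f$ on the passing edges. Call an edge *calm* if $y\le1/\kappa$ at both ends, or $y\ge1-1/\kappa$ at both ends. Since $L_cy=(x-y)/t_i$, the energy of $y$ on edges of the first kind is at most
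$$\mathcal E\big(y,\min(y,1/\kappa)\big)=\frac{\langle x-y,\min(y,1/\kappa)\rangle}{t_i}\le\frac1{\kappa t_i}\sum_{v\in C}(1-y(v))\le\frac J\kappa.$$
The same bound holds for the second kind, by complementing $C$. By (10),
$$\sum_{e\text{ calm}}c_e\nabla f(e)^2\le4J/\kappa+2\Delta+o(J). \tag{11}$$

Let $h=1$ at the endpoints of $\partial C$, and let $h=\min(1,\kappa|x-y|)$ elsewhere. Every edge that is not calm has an endpoint where $h=1$. Since $|\partial C|\le J$ and $\kappa$ is a constant,
$$\|h\|^2\le\kappa^2t_iJ+2J=O(t_iJ),\qquad\mathcal E(h)\le\kappa^2\mathcal E(y)+2dU|\partial C|=O(UJ).$$
So there are $O(t_iJ)$ edges that are not calm. By (5), applied to $R_{c,i}$, the sum of $c_eD_e$ over these edges is $O(UJ\ln^2n)$.

Let $e=uv$ be a passing edge, with label set $X$. We have $f(v)=\sum_w\nu_v(w)x(w)$. Labels in $X$ contribute at most $\theta_i$ to $|\nabla f(e)|$. Apply (6) to the vertices whose labels are outside $X$, and note that $1/n\le\zeta/2$. This gives
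$$|\nabla f(e)|\le\theta_i+\sqrt{\zeta D_e}.$$
The energy of $f$ on passing edges that are not calm is therefore
$$O(U\theta_i^2t_iJ)+O(\zeta UJ\ln^2n)=o(J).$$
Combining this with (11),
$$J_{c'}(t_{i+2})\le\mathcal E(f)+\kappa\sum_{e\text{ passing}}c_e\nabla f(e)^2+o(J)\le5J+2\kappa\Delta+o(J).$$
For large $n$ this is the stated bound. □

**Proof of Lemma 9.** Fix races satisfying Lemma 6. With probability $1-o(1)$, Lemma 7 holds in every round. For the analysis, replace the test results of any exceptional round by results that satisfy that lemma.

Let $J^{(j)}=\max\{\phi n,J_c(t_{j(\ell+1)})\}$, where $c$ is the network before round $j$. Then $J^{(0)}=\phi n$. Summed over the $\ell$ possible indices of round $j$, the differences in Lemma 8 total at most $2J^{(j)}$. Each of these indices has $i+2\le(j+1)(\ell+1)$. Thus, conditional on earlier rounds,
$$\mathbb EJ^{(j+1)}\le(6+4\kappa/\ell)J^{(j)}\le7J^{(j)}.$$
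So the final network has $\mathbb EJ_c(t_B)\le7^k\phi n$.

At most $kn/U^2\le n/U$ edges ever fail a test while both endpoints are good. For any other edge, the final value of $1/c_e$ is at most the product over rounds of
$$1/\kappa+\mathbf 1[\text{an endpoint of }e\text{ is bad at the chosen index}].$$
Let $\beta_j$ be the number of indices available in round $j$ at which an endpoint of $e$ is bad. Lemma 6 gives $\sum_j\beta_j\le6bk$. The indices are chosen independently, so by the AM–GM inequality the product has expectation
$$\prod_j\Big(\frac1\kappa+\frac{\beta_j}\ell\Big)\le\Big(\frac1\kappa+\frac{6b}\ell\Big)^k=\Big(\frac2\kappa\Big)^k.$$
Two applications of Markov's inequality give the stated bounds.

A walk for $R_{c,i}$ stops at each step with probability at least $1/(1+dU\Gamma^2t_i)$. Truncate it at $O(\ln n)$ times the reciprocal of this probability. With probability $1-o(1)$, this changes none of the polynomially many walks that define the networks.

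Each test then uses $(st_B)^{O(1)}$ steps, race queries, and weights from the preceding round. The recursion has depth $k$, so its total cost is
$$(st_B)^{O(k)}=n^{O(1/b)}\,2^{O(bk^3)}.$$
This is at most $n^\gamma$ by the choice of $b$ and $\varepsilon$. □

**Proof of Theorem 3.** Run `Reweight`, and assume the conclusions of Lemma 9. Put $J=100\cdot7^k\phi n$ and $T=\delta n/J$. Then $t_B\le T\le1/\phi$, so $TJ_c(T)\le\delta n$. Let $Q=Q_{c,T}$, with rows $p_v$. By Cauchy–Schwarz and Lemma 4,
$$\sum_{uv\in E}\|p_u-p_v\|_1\le\Big(\sum_e\frac1{c_e}\Big)^{1/2}\Big(\frac{12n\ln n}T\Big)^{1/2}=O\Big(n\sqrt{\phi\,(14/\kappa)^k\ln n}\Big)\le4^{-k}\sqrt\phi\,n. \tag{12}$$
The last step uses $\ln n\le e^k$. We also have $\phi\le4^{-k}\sqrt\phi$, by (7).

*The seeded problem.* Let $f=Qa$ and $y=Qx$. By the minimizing property of $f$,
$$\|f-a\|^2\le T\mathcal E_c(y)+2\|y-x\|^2+2\|x-a\|^2\le4\delta n.$$
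Estimate $f(v)$ from $O(\phi^{-2}\ln n)$ walks, so that with probability $1-o(1)$ every estimate is within $\phi$. Let $S$ be the set where the estimate exceeds a uniform threshold in $[1/3,2/3]$.

Every vertex of $S\triangle A$ has $|f-a|\ge1/4$, so $|S\triangle A|\le64\delta n$. By (12), $\mathbb E|\partial S|=O(4^{-k}\sqrt\phi\,n)$. The required bound on $|\partial S|$ thus holds with probability $1-o(1)$. Taking $q=\sqrt n$ in the races of Section 5 gives time $n^{1/2+\gamma}\phi^{-O(1)}$.

*The unseeded problem.* Run a new race for $Q$ with error probability $\phi$. Give each vertex an independent fair bit, and put $v$ in $S$ if the vertex reported for $v$ has bit $1$. By Lemma 5 and (12), $\mathbb E|\partial S|=O(4^{-k}\sqrt\phi\,n)$.

Vertices $u\in C$ and $v\notin C$ receive the same report with probability at most $p_u(V\setminus C)+p_v(C)+2\phi$. By (4), the average of this quantity over such pairs is at most $8\delta+2\phi\le1/4$. There are at least $3n^2/16$ such pairs, so
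$$\mathbb E\big[|S|(n-|S|)\big]\ge n^2/16.$$
This product never exceeds $n^2/4$. Hence, with probability at least $1/8$, it is at least $n^2/32$, and both sides of $S$ have at least $n/32$ vertices. With probability at least $1/10$, we also have $|\partial S|\le2^{-k-1}\sqrt\phi\,n$.

Make $100$ independent trials, and estimate the size and boundary of each set from $\phi^{-O(1)}$ random vertices. With probability at least $0.99$, this selects a set meeting the bounds in the theorem.

Finally, take $q=n^{1/4}$ in the races of Section 5. Their preprocessing costs $n^{3/4}\phi^{-O(1)}$, and a weight then costs $n^{1/4+\gamma}\phi^{-O(1)}$. Take $q=\sqrt n$ in the races for $Q$. Their preprocessing and queries evaluate $\sqrt n\,\phi^{-O(1)}$ weights, for a total time of $n^{3/4+\gamma}\phi^{-O(1)}$. □
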